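# Deterministic Probabilistic Circuits Need Nearly Maximal Size to Approximate Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinism makes maximum-a-posteriori inference tractable for decomposable probabilistic circuits (PCs), but it can force the circuits to be large. Leland and Choi showed that approximation does not remove this cost: for a compact decomposable PC on $n$ variables, deterministic approximators with total variation error slightly below $1/16$ need size $2^{\Omega(\sqrt n)}$. We determine the worst-case cost up to polynomial factors. We give an explicit hidden Markov model of polynomial size that requires deterministic, decomposable PCs of size $2^n/\mathrm{poly}(n)$ for every fixed error below $1$. Size $O(2^n)$ suffices to represent any distribution exactly. A second target, of size only $n^{1+o(1)}$, requires size $2^{n-o(n)}$ even at error $1-o(1)$. We also determine how the error depends on the available size $S$. For every fixed $\beta>0$ and $2^{n^\beta}\le S\le 2^{n-n^\beta}$, the best error that can be guaranteed for polynomial-size targets is $1-n^{-\Theta(n/\log S)}$.

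## 1 Introduction

Probabilistic circuits describe distributions by networks of sums and products, and their structure determines which queries they answer efficiently [6]. Decomposability gives tractable marginals. Adding determinism gives tractable maximum-a-posteriori (MAP) inference. Hidden Markov models (HMMs) and many other latent variable models have the first property but not the second, so one would like to replace them by nearby deterministic circuits.

Leland and Choi [13, Theorem 4.1] gave an unconditional obstacle to doing so. Stated in terms of the number $n$ of variables, their theorem provides a target built from a linear-size decomposable circuit, for which total variation error slightly below $1/16$ requires deterministic size $2^{\Omega(\sqrt n)}$. They also ask what happens under weaker accuracy requirements. Their bound is compatible with subexponential approximators at small error, and with polynomial ones at error $1/2$.

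We therefore ask: *how much smaller than the full probability table can a deterministic approximator be, and how does the answer depend on the error?*

We make three contributions. (1) We construct an explicit polynomial-size HMM for which error $\epsilon$ requires size $2^n/n^{O(1/(1-\epsilon))}$. This is optimal up to a polynomial factor for every fixed $\epsilon<1$ (Theorem 3.3(a)). (2) We show that a target of size $n^{1+o(1)}$ already requires size $2^{n-o(n)}$ at error $1-o(1)$ (Theorem 3.3(b)). (3) We prove matching upper and lower bounds on the error achievable at a given size, up to the constant in the exponent (Theorem 4.1). The approximators in our lower bounds need not follow any variable order or vtree. The proofs are self-contained and do not use the argument of [13].

## 2 Preliminaries

**Notation.** We identify $\{0,1\}^n$ with $\mathbb F_2^n$. Logarithms are in base two. We write $U$ for the uniform distribution on the space at hand, $h\sigma$ for the image of a distribution $\sigma$ under a map $h$, and $\max\sigma$ for the largest point probability of $\sigma$. Expectations over indices are uniform.

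### 2.1 Probabilistic Circuits

**Definition 2.1 (Probabilistic circuit [6]).** A PC is a rooted directed acyclic graph whose leaves are indicators $\mathbf 1[X_i=0]$ or $\mathbf 1[X_i=1]$, and whose internal nodes are products or nonnegatively weighted sums. The *scope* of a node is the set of variables below it. The root has full scope and computes a probability mass function. The *size* is the number of edges.

A PC is *decomposable* if the children of each product have disjoint scopes. It is *smooth* if the children of each sum have equal scopes. It is *deterministic* if no input makes two children of the same sum nonzero.

A decomposable PC $Q$ of size $S$ has a *normal form* with $O(nS)$ nodes. This form is smooth, has fan-in two and positive weights, and each node $g$ computes a distribution $Q_g$ on its scope. To obtain it, insert factors $\mathbf 1[X_i=0]+\mathbf 1[X_i=1]$ for missing variables, delete zero nodes and edges, binarize, and normalize each node. These steps preserve determinism.

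A *parse tree* of a normal form contains the root, both children of each of its products, and one child of each of its sums. Its leaves spell out an assignment, and its weight is the product of its edge weights. Thus $Q(z)$ is the total weight of the parse trees for $z$. In a deterministic PC, each $z$ has at most one parse tree.

**Logical circuits and rectangles.** The Boolean counterparts of decomposable PCs and of deterministic, decomposable PCs are DNNFs and d-DNNFs. Their lower bounds are usually proved through rectangles [3]. Given a partition $(X,Y)$ of the variables, a *rectangle* is a set $R=B+C$, where the vectors in $B$ vanish outside $X$ and those in $C$ vanish outside $Y$. Each $z\in R$ is uniquely $x+y$ with $x\in B$ and $y\in C$. We call $R$ *$M$-thick* if $|B|,|C|\ge M$. Different rectangles may use different partitions.

### 2.2 Measuring Approximation by Overlap

Since our errors are close to one, we work with the *overlap*
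$$\operatorname{ov}(P,Q)=\sum_z\min\{P(z),Q(z)\}=1-D_{\mathsf{TV}}(P,Q).$$
For every $\theta>0$,
$$\operatorname{ov}(P,Q)\le P(\{z:Q(z)>\theta\})+\theta\,|\operatorname{supp}P|.\tag{1}$$
The standard inequality $\operatorname{ov}(P,Q)\ge\frac12e^{-D_{\mathsf{KL}}(P\Vert Q)}$, with the divergence in nats [18, Lemma 2.6], transfers our lower bounds to KL divergence in either direction.

## 3 Deterministic Approximators Need Nearly Maximal Size

The bound of [13] builds on Sauerhoff's function [16], on its use by Bova et al. [3] to separate DNNFs from d-DNNFs, and on the study of approximate compilation by de Colnet and Mengel [7]. We know of no later improvement to it; see [10] for a recent survey of tractable circuits. For exact representation, van Bremen and Pote [19] recently separated DNFs from d-DNNFs superpolynomially. Arenas et al. [2] proved a $2^{\Omega(n)}$ bound for negating a d-DNNF, and Li [14] proved a $2^{n-O(\log n)}$ bound for read-once branching programs. The hard functions in these last two results are also hard for DNNFs, so they do not measure the cost of determinism.

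Our targets are mixtures of linear subspaces. The subspaces come from strong seeded extractors, a notion due to Nisan and Zuckerman [15].

**Definition 3.1 (Extractor and kernel mixture).** Surjective linear maps $h_1,\dots,h_k:\mathbb F_2^n\to\mathbb F_2^{\log q}$ form a *$(K,\delta)$-extractor* if
$$\mathbb E_i\,D_{\mathsf{TV}}(h_i\sigma,U)\le\delta\qquad\text{whenever }\max\sigma\le1/K.$$
Their *kernel mixture* $P$ picks $i$ uniformly and outputs a uniform element of $\ker h_i$. Its density relative to $U$ is
$$p=\mathbb E_i\,p_i,\qquad p_i(z)=q\,\mathbf 1[h_iz=0].$$

A uniform element of $\ker h_i$ can be generated bit by bit while remembering only the value of $h_i$ on the zero-padded prefix. Hence $P$ is an HMM with $O(kq)$ states and position-dependent transitions, and it has a smooth, decomposable PC of size $O(nkq)$. Also, $p\le q$ and $U(\operatorname{supp}P)\le k/q$. We need $k$ to be much smaller than $q$.

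**Proposition 3.2 (Two extractors).** There is a constant $c_0$ such that the following exist for all large $n$.

(a) A polynomial-time constructible $(K,1/n)$-extractor with $K\le n^{c_0}$ and $n^4k\le q\le n^{c_0}$.

(b) A $(2^{6n/\log n},1/\log n)$-extractor with $nk\le q\le n^4$, whose kernel mixture has a smooth, decomposable PC of size $n^{1+o(1)}$.

Both constructions adapt known techniques and are proved in Appendices A.1 and A.2. Let $P_n$ and $P_n'$ be the respective kernel mixtures.

**Theorem 3.3 (Nearly maximal size).** There is a constant $c$ such that the following hold for all large $n$ and every deterministic, decomposable PC $Q$.

(a) If $D_{\mathsf{TV}}(P_n,Q)\le\epsilon<1$, then $Q$ has size at least $2^n/n^{c/(1-\epsilon)}$.

(b) If $D_{\mathsf{TV}}(P_n',Q)\le1-50/\log n$, then $Q$ has size at least $2^{n-cn/\log n}$.

We first show that, unless $Q$ is nearly as large as a table, almost all of its likely points lie in disjoint thick rectangles. We then show that such rectangles cannot capture a kernel mixture. A rectangle with much more than its uniform share of $P$ must favor a few kernels, yet it cannot avoid their intersections with the other kernels. On average, a point in $r$ kernels is therefore needed by about $r$ rectangles, and disjointness allows only one.

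The first step is a weighted, disjoint version of the thin-set method of Gashkov and Sergeev [8].

**Proposition 3.4 (Likely points lie in thick rectangles).** Let $Q$ be a deterministic normal form with $N$ nodes. Let $n,M\ge2$ and $\theta\ge2^{-n}$. There are disjoint $M$-thick rectangles on which $Q>\theta/2$ and which cover all but $2Nn^2M^3$ points of $\{Q>\theta\}$.

*Proof.* Working from the leaves up, we define a set $L_g$ of *loose* assignments to the scope of each node $g$. The *candidates* at a leaf consist of its one satisfying assignment. At a node with children $g_1,g_2$, the candidates are $L_{g_1}\cup L_{g_2}$ for a sum and $L_{g_1}\times L_{g_2}$ for a product.

Sort the candidates with $Q_g(x)>2^{-n}$ into the $n$ classes
$$2^{-u-1}<Q_g(x)\le2^{-u},\qquad 0\le u<n.$$
A class with at least $M$ members is a *bundle*, and $L_g$ is the union of the other classes. Thus $|L_g|\le nM$, and every node has at most $n^2M^2$ candidates. By determinism, an assignment in the support of $Q_g$ is a candidate exactly when it is loose at all children of $g$ in its parse tree.

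Let $z\in\operatorname{supp}Q$ be not loose at the root. Walk down its parse tree, always moving to the first child at which $z$ is not loose, and stop when there is none. At the stopping node $g$, the restriction $z|_g$ is a candidate that is not loose. If $Q(z)>\theta$, then $Q_g(z|_g)\ge Q(z)>2^{-n}$, so $z|_g$ lies in a bundle.

For a bundle $B$ at $g$, let $R_{g,B}$ be the set of $z$ whose walk stops at $g$ with $z|_g\in B$. These sets are disjoint. Take $z\in R_{g,B}$ and replace $z|_g$ by another member of $B$. The parse tree changes only below $g$. The new assignment is not loose at $g$, and hence not at any ancestor of $g$. The siblings along the walk have scopes disjoint from that of $g$, so they are unaffected. The walk therefore reaches $g$ again, and it stops there because the new restriction is a candidate. It follows that $R_{g,B}$ is a rectangle with first side $B$. The replacement changes $Q(z)$ by a factor strictly between $1/2$ and $2$.

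Let $C$ consist of those $y$ in the second side for which $Q(x+y)>\theta$ for some $x\in B$. Then $Q>\theta/2$ on $B+C$. Keep this rectangle if $|C|\ge M$. The discarded rectangles contain at most $n^2M^3$ points per node, and at most $nM$ further points are loose at the root. ∎

For the next three statements, fix a $(K,\delta)$-extractor with $q\ge k/\delta^3$ and an integer $1\le r\le1/(16\delta)$.

For a tuple $J=(j_1,\dots,j_u)$, write $h_J=(h_{j_1},\dots,h_{j_u})$, and call $J$ *independent* if $h_J$ is surjective. Set $p_J(z)=q^u\mathbf 1[h_Jz=0]$ for independent $J$, and $p_J=0$ otherwise. We measure $r$-fold intersections of kernels by
$$\nu=\mathbb E_{J\in[k]^r}\,p_J,\qquad\text{which satisfies }\mathbb E_U\nu\le1.$$
For $i\in[k]$ and $I\subseteq[k]$, let
$$W_{i,I}(z)=q^{r-1}\Pr_{J\in[k]^{r-1}}\big[(i,J)\text{ is independent},\ J\text{ has no entry in }I,\ h_Jz=0\big].$$
For every $I$ and $z$,
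$$\frac1k\sum_{i\in I}p_i(z)W_{i,I}(z)\le\frac{\nu(z)}r.\tag{2}$$
Indeed, the left side is the contribution to $\nu(z)$ of the tuples whose only entry in $I$ is the first. Each of the $r$ positions gives the same contribution, from disjoint sets of tuples.

The next lemma identifies the kernels that a rectangle favors. It uses the list-decoding view of extractors [17].

**Lemma 3.5 (Few kernels are favored).** For every distribution $\sigma$, there are a set $Z$ with $|Z|<K$ and lists $I(x)\subseteq[k]$ with $|I(x)|\le2\delta k$, empty for $x\in Z$, such that for every $y$,
$$\mathbb E_{x\sim\sigma}\Big[\mathbf 1[x\notin Z]\,\frac1k\sum_{i\notin I(x)}p_i(x+y)\Big]\le\frac1\delta.$$

*Proof.* Let $T_i$ be the set of values with probability above $1/(\delta q)$ under $h_i\sigma$. Then $U(T_i)\le\delta$. Put $I(x)=\{i:h_ix\in T_i\}$ and $Z=\{x:|I(x)|>2\delta k\}$. If $|Z|\ge K$, the uniform distribution on $Z$ violates the extractor property, so $|Z|<K$. For each $i$ and $y$,
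$$q\Pr_{x\sim\sigma}[h_ix=h_iy,\ h_ix\notin T_i]\le1/\delta.$$
Average over $i$, and reset $I(x)=\emptyset$ on $Z$. ∎

Wigderson and Zuckerman [20] used extractors to build sparse graphs with an edge between any two large sets. We need a counting form of that idea for several hashes at once.

**Lemma 3.6 (Intersections cannot be avoided).** Suppose that $\max\sigma,\max\tau\le1/(Kq^r)$ and that $\sigma$ is supported on a coset of $\ker h_i$. For any lists with $|I(x)|\le2\delta k$, and independent $x\sim\sigma$ and $y\sim\tau$,
$$\mathbb E\,W_{i,I(x)}(x+y)\ge\tfrac12.$$

*Proof.* Let $d_\sigma(J)=D_{\mathsf{TV}}(h_J\sigma,U)$, and reveal $J\in[k]^{r-1}$ one entry at a time. After $u\le r-2$ entries, the hash values of probability below $\delta q^{-u}$ have total mass at most $\delta$. Conditioned on any other value, $\sigma$ has maximum at most $q^u/(\delta Kq^r)\le1/K$. So the next entry increases the expected distance by at most $2\delta$. This gives $\mathbb E_Jd_\sigma\le2r\delta$, and likewise $\mathbb E_Jd_\tau\le2r\delta$.

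Let $\rho(J)$ be the probability over $x$ that $J$ has an entry in $I(x)$. Then $\mathbb E_J\rho\le2r\delta$. For fixed $J$, put
$$f(v)=q^{r-1}\Pr[h_Jx=v,\ J\text{ has no entry in }I(x)],\qquad f'(v)=q^{r-1}\Pr[h_Jy=v].$$
If $(i,J)$ is independent, the contribution of $J$ to the desired expectation is
$$\mathbb E_v[ff']\ge\mathbb E_v[\min(f,1)+\min(f',1)-1]\ge1-d_\sigma-d_\tau-\rho.$$
Otherwise the contribution is zero. In that case $h_J$ is not surjective on $\ker h_i$, so $h_J\sigma$ lies in a proper affine subspace and $d_\sigma\ge1/2$. In both cases the contribution is at least $1-2d_\sigma-d_\tau-\rho$. Its mean is at least $1-8r\delta\ge1/2$. ∎

**Proposition 3.7 (Rectangle inequality).** Every $Kq^{r+1}$-thick rectangle $R$ satisfies
$$P(R)\le\frac2r\,\mathbb E_U[\mathbf 1_R\,\nu]+\frac2\delta\,U(R).$$

*Proof.* Let $z=x+y$ be uniform on $R=B+C$, so that $P(R)=U(R)\,\mathbb E\,p(z)$. Apply Lemma 3.5 to the uniform distribution on $B$. Since $q|Z|/|B|\le1$,
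$$\mathbb E\,p(z)\le1+\frac1\delta+\frac1k\sum_i\mathbb E\big[\mathbf 1[i\in I(x)]\,p_i(z)\big].$$
For fixed $i$, the event that $i\in I(x)$ and $h_iz=0$ is the disjoint union over $v$ of the rectangles $B_v+C_v$, where
$$B_v=\{x\in B:i\in I(x),\ h_ix=v\},\qquad C_v=\{y\in C:h_iy=v\}.$$
Those with a side smaller than $Kq^r$ contain at most $Kq^r(|B|+|C|)\le2|R|/q$ points in total. On each of the others, Lemma 3.6 shows that $2W_{i,I(x)}(z)$ has mean at least one. Hence
$$\mathbb E\big[\mathbf 1[i\in I(x)]\,p_i(z)\big]\le2+2\,\mathbb E\big[\mathbf 1[i\in I(x)]\,p_i(z)W_{i,I(x)}(z)\big].$$
Average over $i$ and apply (2) at each point. This gives $\mathbb E\,p(z)\le3+1/\delta+(2/r)\,\mathbb E\,\nu(z)$. The claim follows because $3\le1/\delta$. ∎

The two propositions now combine to give the theorem.

*Proof of Theorem 3.3.* Both extractors of Proposition 3.2 satisfy $q\ge k/\delta^3$. Let $Q$ have size $S$, so that its normal form has $N=O(nS)$ nodes. Apply Proposition 3.4 with $M=Kq^{r+1}$ and $\theta=2^{-n}\delta^{-2}$.

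The union $F$ of the resulting rectangles has $U(F)\le2\delta^2$, because $Q>\theta/2$ on $F$. The rectangles are disjoint, so summing Proposition 3.7 gives $P(F)\le2/r+4\delta$. Every point has $P$-mass at most $q2^{-n}$. Therefore
$$P(\{Q>\theta\})\le\frac2r+4\delta+2Nn^2K^3q^{3r+4}2^{-n}.\tag{3}$$
Moreover, $\theta|\operatorname{supp}P|\le\delta$ and $5\delta\le1/r$. By (1),
$$\operatorname{ov}(P,Q)\le\frac3r+O\big(Sn^3K^3q^{3r+4}2^{-n}\big).\tag{4}$$

For (a), put $\alpha=1-\epsilon$ and $r=\lceil6/\alpha\rceil$. If $r>n/16$, the claimed bound is at most one for a large enough $c$. Otherwise $\alpha\ge1/n$, and the last term of (4) is at least $\alpha/2$. Since $K,q\le n^{c_0}$, we obtain $S\ge2^n/n^{O(1/\alpha)}$.

For (b), take $r=\lfloor(\log n)/16\rfloor$. Then $3/r\le49/\log n$ for large $n$, so the last term of (4) is at least $1/\log n$. Here $K^3q^{3r+4}=2^{O(n/\log n)}$, which gives the claim. ∎

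The same proof also applies to exact compilation.

**Corollary 3.8.** The support of $P_n$ has a polynomial-size DNNF, but every d-DNNF for it has size $2^n/n^{O(1)}$.

*Proof.* Forgetting the weights in the PC for $P_n$ gives the DNNF. A d-DNNF of size $S$ for the support gives a deterministic normal form with $O(nS)$ nodes for the uniform distribution $Q$ on the support. There $Q\ge2^{-n}q/k>\theta$, so the left side of (3) is one. Take $r=4$. ∎

At any fixed error, then, a deterministic circuit for $P_n$ saves at most a polynomial factor over listing all $2^n$ probabilities.

## 4 The Best Approximation at a Given Size

We next ask how much overlap remains possible for circuits well below size $2^n$. Chattopadhyay, Goodman and Zuckerman [5] proved a direct product theorem for sampling with oblivious read-once branching programs. We also take independent copies of a hard distribution, but our approximator may interleave the copies differently in different parse trees. As in Klauck's direct product theorem for disjointness [11], we prove an inequality between several measures that holds for each rectangle; see also [4] for inequalities of this type.

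Define
$$\alpha(n,s,S)=\inf_P\sup_Q\operatorname{ov}(P,Q),$$
where $P$ ranges over decomposable PCs of size at most $s$ on $n$ variables, and $Q$ over deterministic, decomposable PCs of size at most $S$.

**Theorem 4.1 (Size versus error).** Fix $\beta>0$ and a sufficiently large constant $c$. For all large $n$ and all $2^{n^\beta}\le S\le2^{n-n^\beta}$,
$$\alpha(n,n^c,S)=n^{-\Theta(n/\log S)}.$$
The implied constants depend only on $\beta$ and $c$, and the hard targets can be taken to be HMMs.

Both directions use the following decomposition. It is a version of depth reduction for arithmetic circuits [1, 12], and we prove it in order to keep track of determinism.

**Lemma 4.2 (Sums of products with small scopes).** Let $Q$ be a normal form with $N$ nodes, and let $a\ge2$ be an integer. Then $Q$ is a sum of at most $N^{2n/a}$ terms, each a product of nonnegative functions on disjoint sets of at most $a$ variables. If $Q$ is deterministic, the terms have disjoint supports.

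*Proof.* Process a parse tree from the leaves up. Whenever more than $a/2$ variable leaves are still attached below a node, mark the node and detach its remaining subtree as a *piece*. Mark the root in any case. Every piece contains at most $a$ variables, and at most $2n/a$ nodes other than the root are marked.

Group the parse trees by their set of marked nodes. There are at most $N^{2n/a}$ groups. Marked nodes other than the root have distinct scopes, so inclusion of scopes determines their nesting. The group therefore determines, for every piece, its top node, the marked nodes directly below it, and its variables. The marking rule can be checked inside each piece separately, so corresponding pieces of trees in one group can be exchanged freely. The weight function of the group thus factors over the pieces. Under determinism, each assignment belongs to at most one group. ∎

**Proposition 4.3 (A general approximator).** Let $n$ be large and $S\ge n^2$. Every decomposable PC of size $s$ has overlap at least $s^{-O(n/\log S)}$ with some deterministic, decomposable PC of size at most $S$.

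*Proof.* Since $s\ge n$, the normal form has $N=O(s^2)$ nodes. Apply Lemma 4.2 with $a=\lfloor(\log S)/4\rfloor$. Some term has mass at least $N^{-2n/a}$. Its normalization has at least this much overlap with the target. Representing each factor by a complete decision tree gives a deterministic PC of size $O(n2^a)\le S$. ∎

For the converse, take the extractor of Proposition 3.2(a) on $b$ bits, with $b$ large. Set $r=\lfloor\sqrt b\rfloor$ and $\eta=1/(10c_0)$, and define $p$, $\nu$ and $W$ as in Section 3. Consider $m$ blocks of $b$ variables each. A block is *balanced* for a partition if each side contains at least $b/4$ of its variables. Appendix A.3 proves the following extension of Proposition 3.7.

**Proposition 4.4 (Rectangle inequality for products).** For all sufficiently large $b$ and all $m\ge1$, there is a function $\psi\ge0$ with $\mathbb E_U\psi\le b^{-\eta m/3}$ such that
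$$P_b^{\otimes m}(R)\le\mathbb E_U[\mathbf 1_R\,\psi]+b^{2m}U(R)+2^{-\eta mb/6}$$
for every rectangle $R$ whose partition has at most $\eta m$ unbalanced blocks.

**Proposition 4.5 (Direct product).** There is a constant $\gamma>0$ with the following property. For all sufficiently large $b$ and all $n\ge b$, some HMM on $n$ bits with $b^{O(1)}$ states has overlap at most $b^{-\gamma n/b}$ with every deterministic, decomposable PC of size at most $2^{\gamma b}$.

*Proof.* Put $\gamma=\eta^2/400$, $m=\lfloor n/b\rfloor$ and $n'=mb$. The target is $P_b^{\otimes m}$, followed by $n-n'$ zeros.

Let $Q$ have size $S\le2^{\gamma b}$. Since $n\le S$, its normal form has at most $2^{3\gamma b}$ nodes. We may assume that the overlap is positive and condition $Q$ on the last $n-n'$ variables being zero. This preserves determinism, adds no nodes, and does not decrease the overlap.

Apply Lemma 4.2 with $a=\lfloor\eta b/4\rfloor\ge\eta b/5$. It gives at most $2^{30\gamma n'/\eta}$ terms with disjoint supports. For one term, assign each factor independently to a random side of a partition. The number of variables of a given block on the first side has mean $b/2$ and variance at most $ab/4$. By Chebyshev's inequality, the block is unbalanced with probability at most $4a/b\le\eta$. So the term equals $f(x)f'(y)$ for some partition with at most $\eta m$ unbalanced blocks. Scale the factors so that $\max f=1$, which implies $f'\le1$.

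Put $\theta=b^{3m}2^{-n'}$. The disjoint rectangles
$$\{2^{-u-1}<f\le2^{-u}\}+\{f'>2^u\theta\},\qquad0\le u<n',$$
cover the points where this term exceeds $\theta$, and the term exceeds $\theta/2$ on them. Over all terms, we obtain at most $2^{31\gamma n'/\eta}\le2^{\eta n'/12}$ disjoint rectangles. Their union contains $\{Q>\theta\}$ and has uniform measure at most $2b^{-3m}$.

The support of $P_b^{\otimes m}$ has uniform measure at most $b^{-4m}$. By (1) and Proposition 4.4, the overlap is at most
$$b^{-\eta m/3}+2b^{-m}+2^{-\eta mb/12}+b^{-m}\le b^{-\eta m/4}$$
for large $b$. This proves the claim, since $m\ge n/(2b)$. ∎

*Proof of Theorem 4.1.* Proposition 4.3 gives $\alpha(n,n^c,S)\ge n^{-O(n/\log S)}$. For the other direction, suppose first that $\log S\le\gamma n$. Apply Proposition 4.5 with $b=\lceil(\log S)/\gamma\rceil$. Since $n^\beta\le b\le n$, the overlap is at most $n^{-\Omega(n/\log S)}$.

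If $\gamma n<\log S\le n-n^\beta$, use $P_n$. Theorem 3.3(a) bounds its overlap by $O(n^{-\beta}\log n)$. This is $n^{-\Omega(n/\log S)}$, because $n/\log S\le1/\gamma$. Both targets have PCs of size at most $n^c$ once $c$ is large enough. ∎

## 5 Conclusion and Discussion

Imposing determinism can turn a polynomial-size HMM into a circuit almost as large as its probability table, at every fixed total variation error below one. For sizes $2^{n^\beta}\le S\le2^{n-n^\beta}$, the simple approximator of Proposition 4.3 achieves the best worst-case overlap, up to the constant in the exponent.

Some gaps remain. The size of our explicit target is a polynomial of large degree, which we have not optimized. The smaller target uses a random choice and has size $n^{1+o(1)}$, whereas the construction in [13] starts from a linear-size circuit. We do not know whether the dependence on $1/(1-\epsilon)$ in Theorem 3.3(a) is necessary. Finally, for $S=2^{n^{o(1)}}$, the exponents in Propositions 4.3 and 4.5 differ by a factor of order $\log n/\log\log S$.

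## A Appendix: Remaining Proofs

In A.1 and A.2 we first allow maps that are not surjective. Such a map has error at least $1/2$ on every source. Replacing each of them by the projection onto the first $\log q$ coordinates therefore at most doubles the average error.

### A.1 The Explicit Extractor of Proposition 3.2(a)

We follow the Reed–Solomon condenser of Guruswami, Umans and Vadhan [9] with a linear hash. The polynomial argument in the first step is theirs.

Choose a power of two $\lambda\in[n^{26},2n^{26})$ and put $\Lambda=\lambda^2$. Let $\omega$ generate $\mathbb F_\Lambda^*$, and let $\operatorname{Tr}:\mathbb F_\Lambda\to\mathbb F_\lambda$ be the trace. Regard $z\in\mathbb F_2^n$ as a polynomial of degree below $n$. For $y\in\mathbb F_\Lambda$ and $a\in\mathbb F_\Lambda^*$, define
$$\Gamma_yz=\big(z(\omega^iy)\big)_{i=0}^5,\qquad h_{y,a}z=\big(\operatorname{Tr}(a\,z(\omega^iy))\big)_{i=0}^5.$$
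These maps are $\mathbb F_2$-linear, with $k\le\lambda^4$ and $q=\lambda^6$. Set $K=\Lambda^7$, and let $z\sim\sigma$ with $\max\sigma\le1/K$.

**Condensing.** Put $d=\lfloor\Lambda/n^3\rfloor$. For uniform $y$, let $T$ be the set of values that $(y,\Gamma_yz)$ takes with probability above $d^{-7}$. Since $|T|<d^7$, some nonzero polynomial $G(Y,Z_0,\dots,Z_5)$ over $\mathbb F_\Lambda$, with individual degrees below $d$, vanishes on $T$.

Suppose that $(y,\Gamma_yz)\in T$ for at least $7nd$ values of $y$. Then $G(Y,z(Y),\dots,z(\omega^5Y))$ has more roots than its degree, so it is the zero polynomial. Let $\xi$ satisfy $\xi^{\Lambda-1}=\omega$ in an extension field. Since $\xi^{\Lambda^i}=\omega^i\xi$, the element $\xi$ has degree $\Lambda-1$ over $\mathbb F_\Lambda$, and $z(\omega^i\xi)=z(\xi)^{\Lambda^i}$. Thus $z(\xi)$ is a root of
$$G(\xi,Z,Z^\Lambda,\dots,Z^{\Lambda^5}).$$
This polynomial is nonzero because $d\le\Lambda-1$, and its degree is below $\Lambda^6$. The map $z\mapsto z(\xi)$ is injective, so there are at most $\Lambda^6$ such strings $z$. Hence
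$$\Pr[(y,\Gamma_yz)\in T]\le7nd/\Lambda+\Lambda^6/K\le8/n^2.$$

**Hashing.** Let $f_y(u)=\Pr[\Gamma_yz=u]\,\mathbf 1[(y,u)\notin T]$, so that $f_y\le\Lambda d^{-7}$. Write $\widehat f_y(v)=\sum_uf_y(u)(-1)^{\operatorname{tr}\langle v,u\rangle}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Parseval's identity gives
$$\sum_v\widehat f_y(v)^2=\Lambda^6\sum_uf_y(u)^2\le(\Lambda/d)^7\le128n^{21}.$$

The image of $f_y$ under $u\mapsto(\operatorname{Tr}(au_i))_i$ has Fourier coefficients $\widehat f_y(aw)$ for $w\in\mathbb F_\lambda^6$. By Cauchy–Schwarz, its squared $\ell_1$ distance from the constant function of equal mass is at most $\sum_{w\ne0}\widehat f_y(aw)^2$. A nonzero $v$ lies in $a\mathbb F_\lambda^6$ for at most $\lambda-1$ values of $a$. The mean of this sum over $a$ is therefore at most $128n^{21}/(\lambda+1)\le n^{-4}$.

Restoring the mass of $T$ gives average total variation error at most $9/n^2$. After the maps are made surjective, the error is at most $18/n^2\le1/n$. The stated bounds hold with $c_0=365$. All fields used to define the maps have polynomial size, so the construction takes polynomial time. ∎

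### A.2 The Sparse Extractor of Proposition 3.2(b)

Following Nisan and Zuckerman [15], we sample sets of coordinates that form a block source. We then apply one small extractor to every block.

Put $L=\lceil\log n\rceil$ and $b=\lceil2^{L^{2/3}}\rceil$. Let $(h^0_i)$ be the extractor of A.1 on $b$ bits, with parameters $k_0,q_0,K_0=n^{o(1)}$. Let $t$ be the least integer with $q_0^t\ge n^3$, and put $w_u=L^{4u}$ for $u\in[t]$. For large $n$, we have $t\le L^{1/3}$ and $w_t\le b$.

**The maps.** Choose independent uniform subsets $V_{j,u}\subseteq[n]$ of size $w_u$, for $j\in[n]$ and $u\in[t]$. For a fixed $D\subseteq[n]$ with $|D|\ge n/L$, the Chernoff bound gives
$$\Pr\big[|V_{j,u}\cap D|<w_u/(2L)\big]\le e^{-L^3/8}.$$
Since $t\,4^ne^{-nL/8}<1$, a union bound lets us fix the subsets so that, for every such $D$ and every $u$, this event holds for fewer than $n/L^2$ indices $j$.

Given $j$, let $z^{(u)}$ be the restriction of $z$ to $V_{j,u}\setminus\bigcup_{u'<u}V_{j,u'}$, padded with zeros to $b$ bits. Define
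$$h_{j,i}z=\big(h_i^0z^{(1)},\dots,h_i^0z^{(t)}\big).$$
Then $k=nk_0$ and $q=q_0^t$ satisfy $nk\le q\le n^4$.

**Extraction.** Let $z\sim\sigma$ with $\max\sigma\le2^{-6n/L}$, and fix $u$. Call an assignment to $V_{j,u}$ *heavy* if its probability exceeds $2^{-w_u/L^2}$.

Consider a string that is heavy on at least $n/L^2$ of the sets $V_{j,u}$. While at least $n/L$ coordinates are uncovered, one of these sets covers at least $w_u/(2L)$ new ones. So at most $2Ln/w_u$ of them cover all but $n/L$ coordinates. A set together with a heavy assignment to it can be chosen in at most $n2^{w_u/L^2}\le2^{2w_u/L^2}$ ways. There are consequently at most $2^{4n/L}2^{n/L}$ such strings, and their total mass is at most $2^{-n/L}$. Over random $j$ and $z$, the restriction to $V_{j,u}$ is thus heavy with probability at most $2/L^2$.

The earlier blocks $z^{(<u)}$ involve at most $2w_u/L^4$ coordinates. Except with probability $1/L^2$, their observed value has probability at least $L^{-2}2^{-2w_u/L^4}$. Together with $z^{(u)}$, they determine the restriction to $V_{j,u}$. Hence, except with probability $3/L^2$, the observed value of $z^{(u)}$ has conditional probability at most
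$$L^2\,2^{2w_u/L^4-w_u/L^2}\le1/(2K_0).$$

Suppose that a source puts mass $\pi$ on points of probability above $1/(2K_0)$. The small extractor then has error at most $2\pi+1/b$ on it. This is trivial for $\pi\ge1/2$, and otherwise follows by conditioning on the remaining points. Apply this bound to $z^{(u)}$ given $j$ and $z^{(<u)}$, and sum over $u$ by the triangle inequality. The total error is at most $t(6/L^2+1/b)\le1/(2L)$. It is at most $1/L$ after the maps are made surjective.

**Circuit size.** The uniform distribution on $\ker h_{j,i}$ is a product of $t$ subspace distributions, each with a PC of size $O(bq_0)$, and the uniform distribution on the unused coordinates. The unused coordinates form at most $tb+1$ intervals, each a disjoint union of $O(L)$ dyadic intervals. One shared circuit of size $O(n)$ computes the uniform distributions on all dyadic intervals. Each mixture component therefore adds only $n^{o(1)}$ edges, as does the kernel of a coordinate projection. The total size is $n^{1+o(1)}$. ∎

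### A.3 Proof of Proposition 4.4

Let $R=B+C$. Write $z_l=x_l+y_l$ for block $l$ of $z=x+y$. Put $K'=2Kq^r$ and $\zeta=2^{-\eta mb/5}$, and note that $K'=2^{o(b)}$. We prove the proposition with
$$\psi(z)=12^mr^{-\eta m}\prod_{l=1}^m\big(\nu(z_l)+p(z_l)\big).$$
For large $b$, we have $\mathbb E_U\psi\le24^mr^{-\eta m}\le b^{-\eta m/3}$.

**A counting bound.** Fix $H\subseteq[m]$ with $|H|\ge2\eta m$. Consider an event that requires, for every $l\in H$, that $x_l$ or $y_l$ belong to a respective list of at most $K'$ values determined by $z_{<l}$. At least $\eta m$ blocks in $H$ are balanced. Revealing the blocks in order shows that the event has uniform probability at most
$$(2K'2^{-b/4})^{\eta m}\le\zeta.\tag{5}$$

**Splitting the density.** For $x$ uniform on $B$, apply Lemma 3.5 to the law of $x_l$ given $x_{<l}$. This gives a set $Z_l$ determined by $x_{<l}$ and a list $I_l$ determined by $x_{\le l}$. On $R$, the density $p(z_l)$ is the sum of
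$$p_l^{\rm in}=\frac1k\sum_{i\in I_l}p_i(z_l),\qquad p_l^{\rm out}=\frac{\mathbf 1[x_l\notin Z_l]}k\sum_{i\notin I_l}p_i(z_l),\qquad p_l^{\rm bad}=\mathbf 1[x_l\in Z_l]\,p(z_l).$$
Expand $P_b^{\otimes m}(R)=\mathbb E_U[\mathbf 1_R\prod_lp(z_l)]$ into $3^m$ terms. In a given term, let $T$ be the set of blocks using $p^{\rm in}$ and $H$ the set using $p^{\rm bad}$.

*Case 1: $|H|\ge2\eta m$.* By (5), the term is at most $q^m\zeta$.

*Case 2: $|H|<2\eta m$ and $|T|<3\eta m$.* Bound the factors in $T\cup H$ by $q$. Fix $y$, and average over $x\in B$ one block at a time, starting with the last. By Lemma 3.5, each remaining factor has conditional mean at most $b$. The term is thus at most $q^{5\eta m}b^mU(R)\le b^{3m/2}U(R)$.

*Case 3: $|T|\ge3\eta m$.* For $\mathbf i\in[k]^m$, let
$$R_{\mathbf i}=\{z\in R:\ h_{i_l}z_l=0\text{ for all }l,\text{ and }i_l\in I_l\text{ for all }l\in T\}.$$
The term is at most $q^m\,\mathbb E_{\mathbf i}U(R_{\mathbf i})$. The lists depend only on $x$. Hence the values $(h_{i_l}x_l)_l$ partition $R_{\mathbf i}$ into at most $q^m$ nonempty rectangles.

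Let $z$ be uniform on one such rectangle $R'$. Given $z_{<l}$, the variables $x_l$ and $y_l$ are independent, and $x_l$ lies in a fixed coset of $\ker h_{i_l}$. Let $\chi_l$ indicate that the observed value of $x_l$ or of $y_l$ has conditional probability above $1/K'$. Put $W_l=W_{i_l,I_l}(z_l)$. We claim that
$$\mathbb E[W_l+\chi_l\mid z_{<l}]\ge\tfrac14.$$
This is immediate if $\chi_l=1$ has conditional probability at least $1/2$. Otherwise, condition further on $\chi_l=0$. The two variables stay independent, and their point probabilities are at most $2/K'=1/(Kq^r)$. Lemma 3.6 then shows that $W_l$ has mean at least $1/2$ on an event of probability at least $1/2$, which proves the claim.

Each $W_l+\chi_l$ is nonnegative and determined by $z_{\le l}$. Iterating the claim gives
$$U(R')\le4^m\,\mathbb E_U\Big[\mathbf 1_{R'}\prod_{l\in T}(W_l+\chi_l)\Big].$$
Expand the product according to the set $G\subseteq T$ of blocks that use $W_l$. If $|G|<\eta m$, then (5) applies to $T\setminus G$, and the corresponding expectation is at most $q^{rm}\zeta$. For the other sets $G$, use $\chi_l\le1$. This yields
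$$U(R')\le4^m\sum_{\substack{G\subseteq T\\|G|\ge\eta m}}\mathbb E_U\Big[\mathbf 1_{R'}\prod_{l\in G}W_l\Big]+8^mq^{rm}\zeta.$$

Now sum over $R'$, multiply by $q^m$, and average over $\mathbf i$. We have
$$q^m\mathbf 1_{R_{\mathbf i}}\le\mathbf 1_R\prod_lp_{i_l}(z_l)\prod_{l\in G}\mathbf 1[i_l\in I_l].$$
After this substitution, the average over $\mathbf i$ factors across the blocks for each fixed $z$. By (2), a block in $G$ contributes at most $\nu(z_l)/r$. Every other block contributes $p(z_l)$. The term in Case 3 is therefore at most
$$3^{-m}\,\mathbb E_U[\mathbf 1_R\,\psi]+8^mq^{(r+2)m}\zeta.$$

**Summing the cases.** Adding the $3^m$ terms gives
$$P_b^{\otimes m}(R)\le\mathbb E_U[\mathbf 1_R\,\psi]+3^mb^{3m/2}U(R)+(24q^{r+2})^m\zeta.$$
For large $b$, we have $3\le\sqrt b$ and $24q^{r+2}\le2^{\eta b/30}$. The last two terms are then at most $b^{2m}U(R)$ and $2^{-\eta mb/6}$, as required. ∎
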